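# The Optimal Best-of-Both-Worlds Regret in Linear MDPs When the Adversary Sees Policies but Not Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-both-worlds algorithms for linear Markov decision processes (MDPs) keep exploring after they have found the optimal policy, in case the rewards change. For a policy set $\Pi$ and $K$ episodes, the algorithm of Anonymous (n.d.) inflates this exploration by a factor $H\log(|\Pi|K/\delta)$, where $H$ is the episode length. Its adversary, however, reacts only to earlier policies. We ask how much exploration such an adversary really forces, and answer the question when the noise variance is known. In dimension $d$, for small policy gap $\Delta$ and large $K$, the optimal stochastic regret is
$$\Theta\Big(\frac{dH\log K}{\Delta}\Big[\Lambda+\min\big\{\log|\Pi|,\sqrt{dH\Lambda}\big\}\Big]\Big).$$
Here $\Lambda=1$ if the adversarial guarantee concerns pseudo-regret, and $\Lambda=\log(\log K/\delta)$ if it holds with probability $1-\delta$. For linear bandits with large action sets, the optimal rate is therefore $d^{3/2}\log K/\Delta$, against the best earlier bound $d^2\log K/\Delta$. At fixed confidence, the optimal growth in $K$ is $\log K\log\log K$.

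## 1 Introduction

Linear function approximation lets a reinforcement learning agent share information across a large state space. The regret it can achieve depends on how the rewards are generated. Stationary rewards allow regret logarithmic in the number of episodes $K$, while adversarial rewards force regret of order $\sqrt K$. A best-of-both-worlds (BoBW) algorithm attains both rates without being told which setting it faces.

Anonymous (n.d.) gives such an algorithm for linear MDPs with known transitions and a finite policy set $\Pi$. With probability $1-\delta$, its stochastic regret is
$$O\Big(\frac{dH\log K}{\Delta_{\min}}\cdot H\log\frac{|\Pi|K}{\delta}\Big).$$
The first factor is the cost of running an exploration design once in each doubling of time. The second inflates the design so that the value of every policy can be estimated again.

The adversary in that paper may depend on the previous *policies*, and the reward noise is independent. It therefore sees where the learner explores, but not what the learner observes. This suggests a question: **how much must the design be inflated against an adversary with exactly this information?**

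We determine the answer up to universal constants when the learner knows the noise variance.

- **Upper bound.** The learner need not estimate the policies again. It can test whether anything has changed, which replaces $\log|\Pi|$ by a square root of the dimension. An adversary that sees the probes may try to steer the test statistic. We show that steering raises the variance of the observations, which a second test detects.
- **Lower bound.** An adversary that weakens its perturbation in the directions already played reveals no more than one Gaussian vector, whatever the learner does. It can repeat this attack at many time scales and stop after the first success. This forces both the square root and a factor $\log\log K$.

## 2 Related Work

**Linear MDP.** Jin et al. (2020) and He et al. (2021) give worst-case and gap-dependent bounds for stochastic rewards. Neu & Olkhovskaya (2021) study adversarial rewards with known transitions. We take the model, the expected policy features and the form of the exploration program from Anonymous (n.d.), which builds on Lee et al. (2021).

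**Best-of-both-worlds.** Detection-based algorithms originate with Bubeck & Slivkins (2012). Auer & Chiang (2016) use repeated tests and negative regret to compensate for missed detections. They also use geometrically growing windows to show that polynomially small failure probability forces nearly $\log^2K$ stochastic regret. We use both ideas. Their lower bound, and its linear extension by Lee et al. (2021), do not address fixed confidence.

For linear bandits ($H=1$), the best gap bounds are $O(d\log|\Pi|\log K/\Delta_{\min})$ and $O(d^2\log K/\Delta_{\min})$ (Dann et al., 2023; Ito & Takemura, 2023). Zhao & Tan (2026) obtain $O(c^*\log|\Pi|\log K)$ and $O(c^*d\log K)$, where $c^*$ is the instance constant of Lattimore & Szepesvári (2017). Our leading term is $O((c^*+1)\min\{\log|\Pi|,\sqrt d\}\log K)$. The earlier algorithms need neither a known noise variance nor hidden rewards. Our improvement uses both.

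**Testing and covert signalling.** The square-root advantage of testing over estimation, and the role of a known variance, are classical in regression (Ingster et al., 2010). There the signal does not react to the design. Our lower bound also borrows two ideas from other fields. One is padding an adaptive Gaussian experiment to a fixed information budget (Smith & Thakurta, 2022). The other is the square-root law of covert communication (Bash et al., 2013).

## 3 Setting

The agent plays $K\ge2$ episodes of length $H$ in an MDP with known transitions. In episode $k$ it chooses $\pi_k$ from a set $\Pi$ of $N\ge2$ policies. It observes the trajectory and the rewards $y_{k,h}=r_{k,h}(s_{k,h},a_{k,h})+\epsilon_{k,h}$.

**Assumption 1** (Linear rewards). For a known bounded feature map $\phi$ with values in $\mathbb R^d$, we have $r_{k,h}(s,a)=\langle\phi(s,a),\theta_{k,h}\rangle\in[0,1]$. Parameters whose rewards lie in $[0,1]$ are called *valid*.

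**Assumption 2** (Private noise). The $\epsilon_{k,h}$ are independent of each other and of all other sources of randomness. They have mean zero and a known variance $\sigma^2$, and $\mathbb Ee^{t\epsilon_{k,h}}\le e^{t^2/2}$ for all $t$.

In the stochastic setting, $\theta_k=\theta$ for all $k$, and the optimal policy $\pi^*$ is unique. In the adversarial setting, $\theta_k$ is a function of the adversary's own randomness and of the policies, states and actions in earlier episodes.

Write $D=dH$ and $\phi_{\pi,h}=\mathbb E_\pi\phi(s_h,a_h)$, and stack these vectors into $\phi_\pi\in\mathbb R^D$. The value of $\pi$ is $V_k^\pi=\langle\phi_\pi,\theta_k\rangle$. The regret and the pseudo-regret are
$$\mathrm{Reg}(K)=\max_{\pi\in\Pi}\sum_{k=1}^K(V_k^\pi-V_k^{\pi_k}),\qquad \overline{\mathrm{Reg}}(K)=\max_{\pi\in\Pi}\mathbb E\sum_{k=1}^K(V_k^\pi-V_k^{\pi_k}).$$

For weights $\mu\in[0,\infty)^\Pi$, let $|\mu|=\sum_\pi\mu_\pi$. Let $\Sigma(\mu)$ be block diagonal with blocks $\sum_\pi\mu_\pi\phi_{\pi,h}\phi_{\pi,h}^\top$. Inverses are pseudo-inverses, and $\|x\|_{M^{-1}}=\infty$ outside the range of $M$. The letter $C$ and the $O(\cdot)$ notation denote universal constants.

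## 4 Algorithm

The algorithm fits a reference parameter $\hat\theta$, plays its best policy $\hat\pi$, and probes other policies at random times. It has a confidence parameter $\Lambda$ with two tunings. Put $J=4\lceil\log_2K\rceil$.

- **(E)** For guarantees in expectation, $\Lambda=30$.
- **(P)** For guarantees at confidence $1-\delta$, with $\delta\in[1/K,1/20]$, $\Lambda=30+\log(J^2/\delta)$.

Define
$$L=\lceil\Lambda+\log J\rceil,\qquad \kappa=\frac1{\min\{\Lambda,D\}},\qquad \Psi(x)=x+\min\{\log N,\sqrt{Dx}\}.$$

The monitor has a *joint* mode with $(\rho,\lambda)=(D,\Lambda)$ and a *separate* mode with $(\rho,\lambda)=(1,\Lambda+\log N)$. We use the mode with the smaller inflation factor
$$\beta=C_0\big(\lambda+\sqrt{\rho\lambda}\big)=\Theta(\Psi(\Lambda)).$$
The large constant $C_0$ and the small threshold $\alpha$ below are universal. The distribution $\mu^0$ is a fixed exploration design from Appendix A. The fallback $\mathsf{Adv}$ is any adversarial algorithm. All procedures halt after episode $K$.

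**Algorithm 1** (BoBW by testing). Let $m$ be the least power of two that is at least $2C_0D$. While $m^{27}\le K$, run the following *epoch* and then double $m$.

1. Play $Lm^9$ policies drawn independently from $\mu^0$. On these data, fit each $\hat\theta_h$ by least squares over valid parameters.
2. Compute the best policy $\hat\pi$ under $\hat\theta$, the gaps $\hat\Delta_\pi$, and $\hat\Delta_{\min}=\min_{\pi\ne\hat\pi}\hat\Delta_\pi$. If $\hat\Delta_{\min}<1/m$, end the epoch.
3. Compute $\mu=\mathbf{OP}(\hat\theta)$. If $|\mu|>m$, end the epoch.
4. Let $\ell_0$ be the least power of two that is at least $\beta m$, and set $\ell=\ell_0$.
5. Run a block of Algorithm 2. Halve $\ell$ if it raises an alarm, and double $\ell$ otherwise. Repeat until $\ell<\ell_0$ or $J$ blocks have been run.

When the loop ends, run $\mathsf{Adv}$ on the remaining episodes.

**Algorithm 2** (Monitor). Put $M=\Sigma(\mu)$. In joint mode let $\mathcal P=\{I_D\}$. In separate mode let $\mathcal P$ consist of the orthogonal projections onto the vectors $M^{-1/2}(\phi_\pi-\phi_{\hat\pi})$, for $\pi\ne\hat\pi$. For $t=1,\dots,\ell$:

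1. *Probe* policy $\pi$ with probability $\beta\mu_\pi/\ell$. With the remaining probability, play $\hat\pi$.
2. If $\pi$ was probed, let $W_t\in\mathbb R^{D\times H}$ have $h$-th column $\beta^{-1}M^{-1/2}\phi_{\pi,h}$, with $\phi_{\pi,h}$ placed in block $h$. Otherwise let $W_t=0$.
3. Form the residual vector $e_t$, where $e_{t,h}=y_{t,h}-\langle\phi(s_{t,h},a_{t,h}),\hat\theta_h\rangle$.
4. For each $P\in\mathcal P$, put $z_s=PW_se_s$ and $T_t=\sigma^2\sum_{s\le t}\|PW_s\|_F^2$. Raise an alarm and end the block if, for some $P$,
$$\Big\|\sum_{s\le t}z_s\Big\|^2>T_t+\alpha\qquad\text{or}\qquad\sum_{s\le t}\|z_s\|^2>T_t+\frac\alpha\lambda.\tag{1}$$

**Algorithm 3** ($\mathbf{OP}(\hat\theta)$). Return a minimizer over $\mu\ge0$ of
$$\sum_{\pi\ne\hat\pi}\mu_\pi\hat\Delta_\pi+\mu_{\hat\pi}\frac{\hat\Delta_{\min}^2}{H}\quad\text{subject to}\quad\|\phi_\pi\|^2_{\Sigma(\mu)^{-1}}\le\min\{(\hat\Delta_\pi\vee\hat\Delta_{\min})^2,\kappa\}\quad\forall\pi\in\Pi.$$

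The small charge for $\hat\pi$ keeps $|\mu|$ polynomially bounded.

To state the guarantee of the monitor, let $\tau\le\ell$ be the number of episodes played in a block. Define the normalized drift during the block and, in the stochastic setting, the error of the reference:
$$X=\max_{\pi\ne\hat\pi}\frac1{\ell\hat\Delta_\pi}\sum_{t\le\tau}\langle\phi_\pi-\phi_{\hat\pi},\theta_t-\hat\theta\rangle,\qquad \mathrm{err}=\max_\pi\mathbb E_\pi\sum_h|\langle\phi(s_h,a_h),\theta_h-\hat\theta_h\rangle|.$$

**Theorem 1.** *Conditionally on the history before a block, the following hold.*

1. *Against every adversary, $\mathbb P(X>x/8)\le8e^{-x\Lambda}$ for all $x\ge1$. In particular, $\mathbb EX\le1/4$.*
2. *In the stochastic setting, if $\beta|\mu|\,\mathrm{err}\le\Lambda$, an alarm has probability at most $9e^{-\Lambda}$.*

The proof is in Appendix D.

## 5 Theoretical Analysis

**Definition 1.** In the stochastic setting, let $\Delta_\pi=V^{\pi^*}-V^\pi$ and $\Delta_{\min}=\min_{\pi\ne\pi^*}\Delta_\pi$. Let $c(\theta)$ be the optimal value of $\mathbf{OP}(\theta)$.

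Appendix A shows that
$$c(\theta)\le\frac{4D}{\Delta_{\min}}+\frac{DH}\kappa,\qquad\text{and}\qquad c(\theta)\le\frac{3c^*+4}\kappa\ \text{ if }H=1.\tag{2}$$

**Theorem 2** (Stochastic setting). *Algorithm 1 satisfies*
$$\mathrm{Reg}(K)\le O\big(c(\theta)\Psi(\Lambda)\log K\big)+L\cdot\mathrm{poly}(D,1/\Delta_{\min}),$$
*in expectation under (E), and with probability at least $1-\delta$ under (P).*

**Theorem 3** (Adversarial setting). *Under (E), suppose $\mathsf{Adv}$ has pseudo-regret at most $R$ for every horizon up to $K$. Then $\overline{\mathrm{Reg}}(K)\le R+O(H\sqrt K)$.*

*Under (P), suppose $\mathsf{Adv}$ has regret at most $R$ with probability $1-\delta/2$ for every such horizon. Then $\mathrm{Reg}(K)\le R+O(H\sqrt K)$ with probability at least $1-\delta$.*

For bounded observations, Theorem 1 of Anonymous (n.d.) provides $R=O(\sqrt{dH^3K\log(N/\delta)})$. Gaussian noise costs a further factor $O(\sqrt{\log(KH/\delta)})$, by coupling it with its symmetric truncation and rescaling. For pseudo-regret, take $\delta=1/K$ in the fallback.

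**Theorem 4** (Lower bound). *There are universal constants $c_1,C_1>0$ with the following property. Let $d\ge2$, $H\ge1$, $N\ge C_1d^2$ and $0<\Delta\le1/10$. There is a stochastic instance with one state, at most $N$ policies, standard Gaussian noise, and all positive gaps equal to $\Delta$, such that the following hold for all $K\ge(C_1D/\Delta)^8$.*

1. *If an algorithm has $\overline{\mathrm{Reg}}(K)\le K^{3/4}$ against every adversary that sees only past policies, then on this instance*
$$\mathbb E\,\mathrm{Reg}(K)\ge c_1\frac D\Delta\Psi(1)\log K.$$
2. *Let $\delta\in[1/K,1/20]$. If an algorithm has $\mathbb P(\mathrm{Reg}(K)>K^{3/4})\le\delta$ against every such adversary, then on this instance, with probability more than $1/2$,*
$$\mathrm{Reg}(K)\ge c_1\frac D\Delta\Psi\Big(\log\frac{\log K}\delta\Big)\log K.$$

**Range of optimality.** By (2), Theorems 2–4 match up to universal constants when $N\ge C_1d^2$, $\Delta\le1/(DH)$ and $\log K\ge\mathrm{poly}(D,1/\Delta)$. Under (E), the gap condition can be relaxed to $\Delta\le1/(10H)$. In this range $\log\log K$ can be as small as $O(\log(D/\Delta))$, so every term of $\Psi$ matters.

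The polynomial in Theorem 2 has high degree and is not optimized. Our improvements over earlier bounds concern the leading term.

**Why two tests are needed.** The first statistic in (1) contains the drift, the sampling error of the probes, and the noise. The adversary knows the sampling error and can try to cancel the drift with it. The second statistic bounds the quadratic variation of that error. Both tests subtract the known contribution $T_t$ of the noise, so only its fluctuation matters. This is why $\sqrt D$ appears in place of $D$.

### 5.1 Regret Analysis in the Stochastic Setting

Call an epoch *accurate* if $\mathrm{err}\le m^{-2}$, and *accepted* if it reaches Step 4. Let $m_*$ be the first term of the doubling sequence that is at least $\max\{2/\Delta_{\min},\,64Hc(\theta)/\Delta_{\min}^2\}$.

**Lemma 1.** *Conditionally on the earlier epochs:*

1. *An epoch is accurate with probability at least $1-e^{-Lm}$.*
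2. *In an accurate accepted epoch, $\hat\pi=\pi^*$ and $\sum_\pi\mu_\pi\Delta_\pi\le32c(\theta)$.*
3. *Every accurate epoch with $m\ge m_*$ is accepted.*
4. *In an accurate accepted epoch, each block raises an alarm with conditional probability at most $9e^{-\Lambda}$. The epoch ends before episode $K$ with probability at most $216e^{-\Lambda}$.*

The algorithm therefore soon enters an epoch that lasts to the end. That epoch has at most $J$ blocks, each of expected cost at most $32\beta c(\theta)$. Appendix B gives the details.

### 5.2 Regret Analysis in the Adversarial Setting

Under the reference parameter, each completed block increases the lead of $\hat\pi$ over every other policy. This lead pays for the drift in later blocks.

**Lemma 2.** *Suppose the blocks of an epoch have nominal lengths $\ell_i$ and drifts $X_i$. For every $\pi$, summing over the episodes of these blocks gives*
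$$\sum_k(V_k^\pi-V_k^{\hat\pi})\le\hat\Delta_\pi\Big(\beta m+\sum_i\ell_i\big(X_i-\tfrac14\big)\Big).$$

By Theorem 1, the last sum is nonpositive in expectation. Under (P) it is also nonpositive with high probability. Appendix C completes the proof.

### 5.3 Analysis of the Lower Bound

Divide time into $Q=\Theta(\log K)$ geometrically growing windows. For each $\gamma\ge1$ we construct an attack on one window whose likelihood ratio has second moment $e^{O(\gamma)}$. It succeeds with probability $e^{-O(\gamma)}$ unless the learner typically spends $\Omega(D\Psi(\gamma)/\Delta^2)$ episodes of the window exploring.

Taking $\gamma=1$ gives part 1 of Theorem 4. For part 2, the adversary hides about $\sqrt Q\,e^{-O(\gamma)}$ attacks among the windows. Some attack then succeeds with probability above $\delta$, even when $\gamma$ is of order $\log(Q/\delta)$. The proof is in Appendix E.

## 6 Conclusion

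We determined the optimal stochastic regret of BoBW algorithms for linear MDPs when the adversary sees the learner's choices but not its rewards. For small gaps and long horizons, the inflation factor $H\log(|\Pi|K/\delta)$ can be reduced to $\Psi(\log(\log K/\delta))$, and no further in the worst case. For pseudo-regret, the optimal factor is $\min\{\log|\Pi|,\sqrt{dH}\}$.

The lower bound also applies to better-informed adversaries. The upper bound does not cover an unknown noise variance, unknown transitions, or adversaries that observe rewards.

## References

Anonymous. Simultaneously learning stochastic and adversarial Markov decision process with linear function approximation. Manuscript under double-blind review, n.d.

P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*, 2016.

B. Bash, D. Goeckel, and D. Towsley. Limits of reliable communication with low probability of detection on AWGN channels. *IEEE JSAC*, 2013.

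S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. *COLT*, 2012.

C. Dann, C.-Y. Wei, and J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. *COLT*, 2023.

J. He, D. Zhou, and Q. Gu. Logarithmic regret for reinforcement learning with linear function approximation. *ICML*, 2021.

Y. Ingster, A. Tsybakov, and N. Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 2010.

S. Ito and K. Takemura. An exploration-by-optimization approach to best of both worlds in linear bandits. *NeurIPS*, 2023.

C. Jin, Z. Yang, Z. Wang, and M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang, and X. Zhang. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. *ICML*, 2021.

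G. Neu and J. Olkhovskaya. Online learning in MDPs with linear function approximation and bandit feedback. *NeurIPS*, 2021.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 2013.

A. Smith and A. Thakurta. Fully adaptive composition for Gaussian differential privacy. Preprint, 2022.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

C. Zhao and V. Y. F. Tan. Best-of-both-worlds FTRL for linear bandits: The interplay of information acquisition, corruption, and geometry. arXiv:2611.01299, 2026.

## A Analysis of OP

We use the Kiefer–Wolfowitz argument. Given finitely many positive semidefinite $D\times D$ matrices $A_\pi$, put $A(g)=\sum_\pi g_\pi A_\pi$. Maximize $\log\det A(g)$ over distributions $g$, working on the joint range of the matrices. First-order optimality gives
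$$\operatorname{tr}(A(g)^{-1}A_\pi)\le D,\quad\text{and hence}\quad A_\pi\preceq D\,A(g),\qquad\text{for all }\pi.\tag{3}$$
Let $\mu^0$ be this distribution when $A_\pi$ is block diagonal with blocks $\mathbb E_\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top]$.

*Proof of (2).* Apply (3) to the matrices with blocks $\phi_{\pi,h}\phi_{\pi,h}^\top$. For $i\ge1$, let $g_i$ be the design for $\{\pi:\Delta_\pi\le2^i\Delta_{\min}\}$, and let $g$ be the design for $\Pi$. Then
$$\mu=\sum_{i\ge1}\frac{D}{4^{i-1}\Delta_{\min}^2}\,g_i+\frac D\kappa\,g$$
is feasible and costs at most $4D/\Delta_{\min}+DH/\kappa$. A minimizer exists because the feasible set is closed and all prices are positive.

Now let $H=1$. By definition, $c^*$ is the infimum of $\sum_\pi\nu_\pi\Delta_\pi$ subject to $\|\phi_\pi\|^2_{\Sigma(\nu)^{-1}}\le\Delta_\pi^2/2$ for all $\pi\ne\pi^*$. Take such a $\nu$, with cost $c'$. Recall that
$$\|x\|^2_{\Sigma(\nu)^{-1}}=\min\Big\{\sum_iw_i^2/\nu_i:\ x=\sum_iw_i\phi_i\Big\}.$$
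Take the minimizing representation of $\phi_\pi$ and pair it with $\theta$. Since $0\le V^i\le V^{\pi^*}$ and $V^{\pi^*}>0$,
$$|w_{\pi^*}|\le1+\sum_{i\ne\pi^*}|w_i|\le1+\Delta_\pi\sqrt{c'/(2\Delta_{\min})}.$$
Reset $\nu_{\pi^*}$ to $4/\Delta_{\min}^2+2c'/\Delta_{\min}$. Then $w_{\pi^*}^2/\nu_{\pi^*}\le\Delta_\pi^2/2$, so $\|\phi_\pi\|_{\Sigma(\nu)^{-1}}\le\Delta_\pi\vee\Delta_{\min}\le1$ for every $\pi$. Hence $\nu/\kappa$ is feasible and costs at most $(3c'+4)/\kappa$. ∎

## B Analysis in the Stochastic Setting

Throughout, $\beta\le2C_0\Lambda\sqrt D\le\Lambda m$.

*Proof of Lemma 1.*

**Claim 1.** Fix $h$ and put $n=Lm^9$. The valid reward functions have a $1/n$-net in the supremum norm of size at most $(3n)^d$. Let $b\in[-1,1]$ be the difference between a net point and the true reward function. Its excess squared loss is $\mathcal E=\sum_i(b_i^2-2b_i\epsilon_i)$, and
$$\mathbb Ee^{-\mathcal E/4}\le\big(\mathbb Ee^{-b^2/8}\big)^n\le e^{-n\mathbb Eb^2/10}.$$
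So with probability $1-e^{-p}$, every net point satisfies $n\mathbb Eb^2/10\le\mathcal E/4+d\log(3n)+p$.

The least-squares fit has nonpositive excess loss. Its nearest net point therefore has $\mathcal E\le2+2\max_i|\epsilon_i|$, which is at most $C\sqrt{\log n+p}$ with probability $1-e^{-p}$. Thus the fit has mean squared error at most $C(d\log n+p)/n$ under $\mu^0$.

For $p=Lm+\log(2H)$ and large $C_0$, this is at most $m^{-7}$. A union bound over $h$ and (3) give $\mathrm{err}\le H\sqrt{Dm^{-7}}\le m^{-2}$.

**Claims 2 and 3.** In an accurate epoch, every value difference is estimated within $2m^{-2}$. If $\hat\Delta_{\min}\ge1/m$ or $m\ge2/\Delta_{\min}$, it follows that $\hat\pi=\pi^*$ and that all gaps are correct within a factor two.

The constraints and the prices of $\mathbf{OP}$ then change by factors of at most four, so its value is at most $16c(\theta)$. Hence $\sum_\pi\mu_\pi\Delta_\pi\le32c(\theta)$ and $|\mu|\le64Hc(\theta)/\Delta_{\min}^2$. For $m\ge m_*$, both acceptance checks pass.

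**Claim 4.** We have $\beta|\mu|\,\mathrm{err}\le\beta/m\le\Lambda$. By Theorem 1, each alarm has conditional probability at most $q=9e^{-\Lambda}$.

For $\ell$ to fall below $\ell_0$, the first $2i-1$ blocks must contain $i$ alarms for some $i$. This has probability at most $\sum_{i\ge1}(4q)^i\le8q$.

For $J$ blocks to finish before episode $K$, at least $J/4$ of them must raise alarms, since otherwise a block longer than $K$ would be completed. This has probability at most $2^Jq^{J/4}\le16q$. ∎

*Proof of Theorem 2.* By (2), $m_*\le\mathrm{poly}(D,1/\Delta_{\min})$. Under (E), we split the regret into three parts.

- *Blocks of accurate epochs.* By Claim 4, the expected number of accurate accepted epochs is at most two. Their blocks cost at most $64J\beta c(\theta)$ in expectation.
- *Blocks of inaccurate epochs.* By Lemma 2 and Theorem 1, the blocks of any epoch have expected regret at most $H(J+1)\beta m$ given $\hat\theta$, including the probes. Inaccurate epochs therefore contribute at most $\sum_me^{-Lm}H(J+1)Lm^2=O(H)$.
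- *Estimation and fallback.* At value $m$, estimation costs at most $HLm^9$. If the loop stops there, the fallback costs at most $HK\le Hm^{27}$. By Lemma 1, the value $2^im_*$ is reached with probability at most $2^{-28i}$. These costs total $O(HLm_*^{27})$ in expectation.

Under (P), all epochs are accurate and the first accepted epoch raises no alarm, except with probability $(9J+1)e^{-\Lambda}$. That epoch then lasts to the end, and estimation and fallback cost $O(HLm_*^{27})$. By (F1) in Appendix F, its probes cost at most $64J\beta c(\theta)+H\Lambda$, except with probability $e^{-\Lambda}$. The total failure probability is below $\delta$. ∎

## C Analysis in the Adversarial Setting

*Proof of Lemma 2.* Block $i$, of duration $\tau_i$, contributes at most $\hat\Delta_\pi(\ell_iX_i-\tau_i)$. Treat a block cut short by the horizon as one that raised an alarm. Then either $\ell_{i+1}=\ell_i/2$, or $\tau_i=\ell_i$ and $\ell_{i+1}=2\ell_i$. In both cases
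$$\ell_i/4-\tau_i\le(\ell_i-\ell_{i+1})/2.$$
The right side telescopes to at most $\ell_0/2\le\beta m$. ∎

*Proof of Theorem 3.* Each estimation episode costs at most $H$, and each probe costs at most $H$ relative to $\hat\pi$. The probing probabilities in a block sum to at most $\beta m$.

Under (E), Lemma 2 and Theorem 1 bound the expected regret of an epoch against any fixed policy by $H(Lm^9+(J+1)\beta m)$.

Under (P), there are at most $J^2$ blocks in total, so all have $X_i\le1/8$ except with probability $8J^2e^{-\Lambda}$. By (F1), there are at most $2\sum_mJ\beta m+\Lambda$ probes, except with probability $e^{-\Lambda}$. These two probabilities sum to less than $\delta/2$. Lemma 2 then applies to all policies at once.

In both cases, $m^{27}\le K$ and $L=O(\log K)$ bound the regret before the fallback by $O(HK^{1/3}\log^2K)=O(H\sqrt K)$. Conditionally on the history, the fallback adds at most $R$. ∎

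## D Guarantee for the Monitor

*Proof of Theorem 1.* Condition on the history and on the adversary's randomness. Consider a virtual run of the block in which alarms are ignored, extending the adversary past episode $K$ if necessary. It agrees with the real run through episode $\tau$.

In the virtual run, the policies do not depend on the noise of the block. Neither do the trajectories or the parameters $\theta_t$. **Hence the $\sigma$-field $\mathcal G$ generated by these and by the probe indicators is independent of that noise.** This is where we use the restriction on the adversary.

Fix $P\in\mathcal P$, which has rank $\rho$. Write $e_t=b_t+\epsilon_t$, where $|b_{t,h}|\le1$. Define
$$f_t=PW_tb_t,\quad g_t=PW_t\epsilon_t,\quad F_t=\sum_{s\le t}f_s,\quad G_t=\sum_{s\le t}g_s,\quad S_t=\sum_{s\le t}\|f_s\|^2.$$
The matrices $W_t$ are i.i.d. and have orthogonal columns. The constraints of $\mathbf{OP}$ and the probing probabilities give
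$$\|W_t\|_F^2\le\frac\kappa{\beta^2},\qquad\mathbb EW_tW_t^\top\preceq\frac I{\beta\ell},\qquad\|f_t\|\le\frac{\max_h|b_{t,h}|}\beta\le\frac1\beta,$$
and
$$U_t:=\sum_{s\le t}\mathbb E_{s-1}f_s=\frac1\ell PM^{1/2}\sum_{s\le t}(\theta_s-\hat\theta).$$
In both modes we also have $\lambda^3\kappa\rho\le(\beta/C_0)^3$.

**The noise.** Fix $x\ge1$, and put $p=x\lambda$ and $\nu=3x/\beta$. By (F2),
$$\sum_{t\le\ell}PW_tW_t^\top P\preceq\nu I$$
except with probability $\rho e^{-x\beta}\le e^{-p}$. Condition on $\mathcal G$ and on this event.

Both $\|G_t\|^2-T_t$ and $\sum_{s\le t}\|g_s\|^2-T_t$ are martingales, and their final values are centered quadratic forms in the noise. The first form has operator norm at most $\nu$ and Frobenius norm at most $\nu\sqrt\rho$. For the second, these norms are at most $\kappa/\beta^2$ and $\sqrt{\kappa\rho\nu}/\beta$.

Take $C_0$ large relative to $1/\alpha$. By (F3), except with probability $2e^{-p}$, for all $t$,
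$$\big|\|G_t\|^2-T_t\big|\le\frac{Cx^2}{C_0}\le\frac{\alpha x^2}4,\qquad\Big|\sum_{s\le t}\|g_s\|^2-T_t\Big|\le\frac{Cx}{C_0^{3/2}\lambda}\le\frac{\alpha x}{4\lambda}.\tag{4}$$

**Part 1.** Let $t+1$ be the first time at which $\|U_{t+1}\|>x/16$, if there is one. This $t$ is $\mathcal G$-measurable. Sub-Gaussian tails give, except with probability $2e^{-p}$,
$$-2\langle F_t,G_t\rangle\le2\|F_t\|\sqrt{2\nu p}\le\frac{\|F_t\|^2}2+\frac{\alpha x^2}4,$$
$$-2\sum_{s\le t}\langle f_s,g_s\rangle\le\frac{2\sqrt{2pS_t}}\beta\le\frac{S_t}2+\frac{\alpha x}{4\lambda}.$$

Suppose $\|U_\tau\|>x/16$. Then $t<\tau$, so neither test in (1) fired at time $t$. Expanding the squares in (1) and using (4) gives
$$\|F_t\|^2\le3\alpha x^2,\qquad S_t\le3\alpha x/\lambda.$$
By (F4), outside an event of probability $3e^{-p}$, the second inequality implies $\|F_t-U_t\|\le Cx(\sqrt\alpha+1/C_0)$. For small $\alpha$ and large $C_0$, it follows that
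$$\|U_{t+1}\|\le\|F_t\|+\|F_t-U_t\|+1/\beta\le x/16,$$
a contradiction. Thus $\mathbb P(\|U_\tau\|>x/16)\le8e^{-x\lambda}$.

Finally, $\|\phi_\pi-\phi_{\hat\pi}\|_{M^{-1}}\le2\hat\Delta_\pi$, so $X\le2\max_{P}\|U_\tau\|$. Since $|\mathcal P|e^{-x\lambda}\le e^{-x\Lambda}$, a union bound gives the tail estimate. Integrating it gives $\mathbb EX\le1/4$.

**Part 2.** Take $x=1$. The variables $\beta\|f_t\|$ are i.i.d. in $[0,1]$, and their means sum to at most $\beta|\mu|\,\mathrm{err}\le\lambda$. By (F1), except with probability $e^{-\lambda}$,
$$\bar f:=\sum_{t\le\ell}\|f_t\|\le\frac3{C_0},\qquad\text{and so}\qquad S_\ell\le\frac3{C_0^2\lambda}.$$

For $f_s\ne0$, let $Y_s=\max_{0\le t\le\ell}\langle f_s/\|f_s\|,G_t\rangle\ge0$. Doob's $L^2$ inequality gives $\mathbb E[e^{\eta Y_s}\mid\mathcal G]\le4e^{\eta^2\nu/2}$ for $\eta>0$. By convexity, the same bound holds for $\sum_s\|f_s\|Y_s/\bar f$. Hence, except with probability $4e^{-\lambda}$,
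$$\max_t\langle F_t,G_t\rangle\le\sum_s\|f_s\|Y_s\le\bar f\sqrt{2\nu\lambda}\le CC_0^{-3/2}.$$
The sub-Gaussian maximal inequality also gives, except with probability $e^{-\lambda}$,
$$\max_t\sum_{s\le t}\langle f_s,g_s\rangle\le\frac{\sqrt{2\lambda S_\ell}}\beta\le\frac{C}{C_0^2\lambda}.$$
For large $C_0$, these bounds and (4) exclude both alarms. The total failure probability is at most $9|\mathcal P|e^{-\lambda}\le9e^{-\Lambda}$. ∎

## E Proof of the Lower Bound

Put $\bar D=(d-1)H\ge D/2$. For a small universal constant $\tau_0$, let $\mathcal B$ be the set of block-diagonal matrices, with $H$ blocks of size $d-1$, such that $0\preceq B\preceq I$ and $\operatorname{tr}B\le\tau_0\bar D$. Say that $B$ *exposes* a vector $v\in\{\pm1\}^{\bar D}$ if $v^\top Bv>\bar D/2$.

For a multiset $\mathcal V$ of sign vectors, a signal strength $s>0$, and $\xi\sim N(0,I_{\bar D})$, define
$$\mathcal L_v=e^{\sqrt{s/\bar D}\,\langle v,\xi\rangle-s/2},\qquad\mathcal L=\frac1{|\mathcal V|}\sum_{v\in\mathcal V}\mathcal L_v,\qquad\mathcal L^-=\min_{B\in\mathcal B}\frac1{|\mathcal V|}\sum_{v\text{ not exposed by }B}\mathcal L_v.$$
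Note that $\mathbb E\mathcal L_v\mathcal L_{v'}=e^{s\langle v,v'\rangle/\bar D}$.

**Lemma 3.** *There are universal constants $c_2,C_2>0$ and a multiset $\mathcal V$ with $|\mathcal V|<N$ such that, for every $\gamma\ge1$, some $s\ge1$ in $[c_2\Psi(\gamma),\Psi(\gamma)]$ satisfies*
$$\mathbb E\mathcal L^2\le e^{C_2\gamma},\qquad\mathbb P(\mathcal L^-\ge e^{-C_2\gamma})\ge0.99.$$

*Proof.* We begin with an observation. Suppose $\mathcal V=-\mathcal V$ and no $B\in\mathcal B$ exposes more than half of $\mathcal V$. Pairing $v$ with $-v$ gives $\mathcal L^-\ge e^{-s/2}/2$. Also $\mathbb E\mathcal L^2\le e^s$. So $s=\gamma$ satisfies both inequalities.

Let $D_0$ be a large constant and $\tau_0=1/(2D_0)\le1/8$. If $\bar D\le D_0$, no vector is exposed and $\Psi(\gamma)=O(\gamma)$. In that case $\mathcal V=\{\pm\mathbf 1\}$ suffices.

**Choice of $\mathcal V$.** Let $\bar D>D_0$. By (F3), a uniform sign vector satisfies $\mathbb P(v^\top Bv>\bar D/4)\le e^{-2c_3\bar D}$ for each $B\in\mathcal B$, with $c_3>0$ universal. Let $\mathcal V$ consist of $n=\lfloor\min\{N/3,e^{c_3\bar D}\}\rfloor$ independent uniform sign vectors and their negatives.

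The set $\mathcal B$ has a $1/4$-net in operator norm of size at most $9^{d\bar D}$. Put $k=\lceil4d/c_3\rceil$. The probability that some $B$ exposes $k$ of the $n$ pairs is at most
$$9^{d\bar D}\big(ne^{-2c_3\bar D}\big)^k\le1/4.$$
For large $C_1$ and $D_0$, the number $n$ exceeds both $k^2$ and any prescribed constant. So with probability at least $3/4$, every $B$ exposes at most a fraction $n^{-1/2}$ of $\mathcal V$.

Let $\mathcal L_\infty$ be the average of $\mathcal L_v$ over the whole cube, and put $s_0=\frac18\log n$. Averaged over $\mathcal V$, the quantity $\mathbb E(\mathcal L-\mathcal L_\infty)^2$ is at most $e^s/n$. We can therefore fix a $\mathcal V$ that has the exposure property and satisfies
$$\mathbb E(\mathcal L-\mathcal L_\infty)^2\le2n^{-7/8}\tag{5}$$
at $s=s_0$. If $\chi$ is the difference of the two uniform measures, the left side equals $\sum_j\frac{(s/\bar D)^j}{j!}\|\int v^{\otimes j}d\chi\|^2$. It is nondecreasing in $s$, so (5) holds for all $s\le s_0$.

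**Choice of $s$.** Take $s=\max\{\gamma,\min\{s_0,\sqrt{\bar D\gamma}\}\}$. This lies in the required interval, because $s_0=\Theta(\min\{\log N,D\})$ and $\sqrt{D\gamma}\le\max\{D,\gamma\}$. The case $s=\gamma$ was treated above, so assume $s\le s_0$ and $s^2\le\bar D\gamma$.

We have $\mathbb E\mathcal L_\infty^2=\cosh(s/\bar D)^{\bar D}\le e^{\gamma/2}$. With (5), this gives the second-moment bound.

Next, the inequality $\log\cosh y\ge y^2/2-y^4/12$ gives
$$\log\mathcal L_\infty\ge\frac s{2\bar D}\sum_i(\xi_i^2-1)-\frac{s^2}{12\bar D^2}\sum_i\xi_i^4.$$
The first term is centered with variance at most $\gamma/2$, and the subtracted term has mean at most $\gamma/4$. Hence $\mathcal L_\infty\ge e^{-C\gamma}$ with probability at least $0.999$.

Finally, Cauchy–Schwarz gives $\mathbb E(\mathcal L-\mathcal L^-)\le(n^{-1/2}e^s)^{1/2}\le n^{-3/16}$. With (5), we get $\mathbb E|\mathcal L^--\mathcal L_\infty|\le3n^{-3/16}$. Since $\mathcal L_\infty\ge e^{-s/2}\ge n^{-1/16}$ always,
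$$\mathbb P(\mathcal L^-<\mathcal L_\infty/2)\le6n^{-1/8}\le0.009.\qquad∎$$

*Proof of Theorem 4.*

**The instance.** There is one state. Policy $\pi^*$ always takes an action with feature $(1,0)\in\mathbb R\times\mathbb R^{d-1}$. For $v=(v_1,\dots,v_H)\in\mathcal V$, policy $\pi_v$ takes at step $h$ an action with feature $(1-2\Delta/H,\ v_h/\sqrt{d-1})$. The stochastic parameter is $\theta_h=(1/2,0)$, so every $\pi_v$ has gap $\Delta$. Write $\mathbb P_0$ for the law under this instance.

Let $\Gamma\ge19$ be a universal integer fixed below, and put $t_j=\Gamma^j\lceil K^{7/8}\rceil$. The *windows* are the intervals $(t_{j-1},t_j]$ with $t_j\le K$. Their number is $Q=\Theta(\log K)$.

**The attack.** Given $\gamma$, take $s$ from Lemma 3 and set
$$\eta=\frac{4\Delta}{H\sqrt{d-1}},\qquad\omega=\frac{sH}{16\Delta^2}-1,\qquad n_0=\frac{\tau_0\bar D\omega}H=\Theta\Big(\frac{D\Psi(\gamma)}{\Delta^2}\Big).$$
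We only use $\gamma=O(\log K)$. The condition on $K$ then gives $n_0+1\le t_0$ and $\Delta t_0>K^{3/4}$.

Let $x_{t,h}$ be the last $d-1$ coordinates of the feature played. It is a unit vector or zero. An attack on a window with target $v$ uses
$$\theta_{t,h}=(1/2,\ \eta R_{t,h}v_h),\qquad R_{t,h}=\Big(I+\frac1\omega\sum_{t'<t}x_{t',h}x_{t',h}^\top\Big)^{-1},$$
where the sum runs over the current window. This depends only on past policies. Each reward moves by at most $4\Delta/H$. So the parameters are valid, and any two policy values differ by at most $8\Delta$.

Let $B_t$ have blocks $I-R_{t,h}$. It is nondecreasing in $t$, and
$$V_t^{\pi_v}-V_t^{\pi^*}=3\Delta-4\Delta\,v^\top B_tv/\bar D.$$
This is at least $\Delta$ as long as $B_t$ does not expose $v$.

Call a window *quiet* if at most $n_0$ of its episodes use a policy other than $\pi^*$. At the end of a quiet window, $\operatorname{tr}B\le n_0H/\omega=\tau_0\bar D$, so $B\in\mathcal B$. An attack *succeeds* if its window is quiet and the final $B$ does not expose $v$. After a success in window $j$, the cumulative regret against $\pi_v$ is at least
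$$\Delta(t_j-t_{j-1}-n_0)-8\Delta n_0-8\Delta t_{j-1}\ge(\Gamma-18)\Delta t_{j-1}>K^{3/4}.\tag{6}$$
The adversary can freeze this regret by using $\theta=0$ from then on.

**What an attack reveals.** Put $\tilde x_{t,h}=R_{t,h}x_{t,h}$. The Sherman–Morrison formula gives
$$\tilde x_{t,h}\tilde x_{t,h}^\top\preceq(\omega+1)(R_{t,h}-R_{t+1,h}).$$
Place each $\tilde x_{t,h}$ in its block of $\mathbb R^{\bar D}$. Telescoping shows that $A=(\omega+1)I-\sum_{t,h}\tilde x_{t,h}\tilde x_{t,h}^\top$ is positive semidefinite.

For the analysis only, append to each window an observation $\zeta$ that neither player sees. Its law is $N(\eta A^{1/2}v,I)$ under an attack and $N(0,I)$ otherwise. Let $e_{t,h}$ be the observed reward minus its mean under $\mathbb P_0$, and put
$$\xi=(\omega+1)^{-1/2}\Big(\sum_{t,h}\tilde x_{t,h}e_{t,h}+A^{1/2}\zeta\Big).$$
Since $\eta^2(\omega+1)=s/\bar D$, the likelihood ratio of the extended window is
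$$\exp\Big(\sqrt{s/\bar D}\,\langle v,\xi\rangle-\frac{s\|v\|^2}{2\bar D}\Big)=\mathcal L_v(\xi).$$
The left side is a likelihood ratio for every real vector $v$, so it has conditional mean one. Hence, under $\mathbb P_0$, the vector $\xi$ is standard Gaussian given the earlier history, and Lemma 3 applies.

**Part 1.** Take $\gamma=1$, and suppose $\mathbb E_0\mathrm{Reg}(K)\le\Delta n_0Q/2$. Then some window $j$ is quiet with probability at least $1/2$. Attack only this window, with $v$ uniform in $\mathcal V$. The success probability is at least
$$\mathbb E_0[\mathbf 1\{\text{quiet}\}\,\mathcal L^-]\ge q:=0.49e^{-C_2}.$$

Let the adversary switch permanently to $\theta=0$ as soon as the window ends, $v$ is exposed, or more than $n_0$ episodes of the window have avoided $\pi^*$. This does not change the success probability. It also keeps the regret against $\pi_v$ at least $-\Delta t_{j-1}-8\Delta(n_0+1)\ge-9\Delta t_{j-1}$.

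By (6), the expected regret against $\pi_v$, averaged over $v$, is at least $(q(\Gamma-18)-9)\Delta t_{j-1}$. Fix $\Gamma=18+\lceil10/q\rceil$. Then some fixed target gives pseudo-regret above $K^{3/4}$, a contradiction. So $\mathbb E_0\mathrm{Reg}(K)>\Delta n_0Q/2$, which is the claimed bound.

**Part 2.** Take $\gamma=\log(Q/\delta)/(6C_2)$, which is at least one for large $C_1$. Suppose $\mathbb P_0(\mathrm{Reg}(K)\le\Delta n_0Q/2)\ge1/2$. On this event at least $Q/2$ windows are quiet.

Attack each window independently with probability $\varepsilon=e^{-C_2\gamma/2}/(10\sqrt Q)$, using a fresh uniform target each time. The extended transcript has likelihood ratio
$$Z=\prod_{j\le Q}\big(1-\varepsilon+\varepsilon\mathcal L(\xi_j)\big),\qquad\mathbb E_0Z^2\le(1+\varepsilon^2e^{C_2\gamma})^Q\le e^{0.01}.$$
By Chebyshev's inequality, $\mathbb P_0(Z<1/2)\le0.05$.

Call window $j$ *favorable* if $\mathcal L^-(\xi_j)\ge e^{-C_2\gamma}$ and $\mathcal L(\xi_j)\le100$. This has probability at least $0.98$. By Markov's inequality, at most $Q/4$ windows are unfavorable with probability at least $0.92$. So with $\mathbb P_0$-probability at least $1/3$, we have $Z\ge1/2$ and at least $Q/4$ windows are both quiet and favorable.

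The likelihood factorizes over windows, so the attack decisions and targets are independent across windows given the extended transcript. Each quiet favorable window has posterior success probability at least $\varepsilon e^{-C_2\gamma}/100$. Therefore
$$\mathbb P(\text{some attack succeeds})\ge\frac{1-e^{-z}}6\ge\frac{\min\{1,z\}}{10},\qquad z=\frac{Q\varepsilon e^{-C_2\gamma}}{400}=\frac{(Q\delta)^{1/4}}{4000}.$$
For large $C_1$ this exceeds $\delta$.

The adversary recognizes a success from the policies and its own target. Let it freeze the regret after the first success, which does not change the probability that one occurs. By (6), $\mathbb P(\mathrm{Reg}(K)>K^{3/4})>\delta$, a contradiction.

So $\mathrm{Reg}(K)>\Delta n_0Q/2$ with $\mathbb P_0$-probability more than $1/2$. Since $\Psi(\gamma)=\Theta(\Psi(\log(\log K/\delta)))$, this is the claimed bound. ∎

## F Concentration Inequalities

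**(F1)** Let $Y_t\in[0,1]$ be adapted. Each of the following holds for all $t$ simultaneously with probability at least $1-e^{-p}$:
$$\sum_{s\le t}Y_s\le2\sum_{s\le t}\mathbb E_{s-1}Y_s+p,\qquad\sum_{s\le t}\mathbb E_{s-1}Y_s\le2\sum_{s\le t}Y_s+2p.$$
This follows from Ville's inequality, since $\mathbb Ee^Y\le e^{2\mathbb EY}$ and $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$.

**(F2)** (Matrix Chernoff; Tropp, 2012.) Let $Y_t$ be independent positive semidefinite $\rho\times\rho$ matrices with $\|Y_t\|\le b$ and $\|\sum_t\mathbb EY_t\|\le a$. Then
$$\mathbb P\Big(\Big\|\sum_tY_t\Big\|\ge u\Big)\le\rho\exp\big(((e-1)a-u)/b\big).$$

**(F3)** (Hanson–Wright; Rudelson & Vershynin, 2013.) Let $\epsilon$ have independent centered 1-sub-Gaussian coordinates, and put $Y=\epsilon^\top A\epsilon-\mathbb E\epsilon^\top A\epsilon$. Then
$$\mathbb P(|Y|>u)\le2\exp\big(-C^{-1}\min\{u^2/\|A\|_F^2,\ u/\|A\|\}\big).$$
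Integration gives $\|Y\|_{L^p}\le C(\sqrt p\|A\|_F+p\|A\|)$ for $p\ge1$. By Doob's inequality, a martingale ending in $Y$ stays within $e\|Y\|_{L^p}$ of zero with probability at least $1-e^{-p}$.

**(F4)** Let $f_t$ be adapted Euclidean vectors with $\|f_t\|\le b$, and fix $S>0$ and $p\ge1$. With probability at least $1-3e^{-p}$, every $t$ with $\sum_{s\le t}\|f_s\|^2\le S$ satisfies
$$\Big\|\sum_{s\le t}(f_s-\mathbb E_{s-1}f_s)\Big\|\le C\big(\sqrt{pS}+bp\big).$$

*Proof.* By (F1), with probability $1-e^{-p}$ the predictable variation at every such $t$ is at most $w=2S+2b^2p$. Stop the martingale just before its predictable variation exceeds $w$. By Theorem 3.4 of Pinelis (1994), a Hilbert-space martingale with increments of norm at most $2b$ and predictable variation at most $w$ ever reaches norm $u$ with probability at most $2\exp(-u^2/(2w+4bu/3))$. Take $u=C(\sqrt{pS}+bp)$. ∎
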